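\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\def\rls{\mathbb{R}}
\def\hs{\mathcal{H}}
\def\pd{\mathcal{P}}
\def\eps{\varepsilon}
\def\lam{\lambda}
\def\vol{\operatorname{vol}}
\def\diag{\operatorname{diag}}
\def\argmin{\operatornamewithlimits{\arg\min}}
\def\im{\mathrm{i}}

\begin{document}
\title[Resolvent complexity and rank]{The resolvent complexity of convex minimization and the rank of a symmetric space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic proximal point algorithm minimizes an average of convex Lipschitz functions on any Hadamard space to relative accuracy $\eps$ with $\eps^{-2}$ resolvents of the marginal functions. We ask in which spaces a finite average can be minimized with exponentially fewer resolvents, and answer the question for all symmetric spaces of nonpositive curvature. If the non-Euclidean factor has rank at most one, then $O(\log^2(R/\eps))$ resolvents suffice, where $R$ bounds the distance to a minimizer. Subgradient methods are known to need almost $R$ steps already in the hyperbolic plane. If the rank is at least two, then every randomized method needs $\Omega(1/\eps)$ resolvents, even for two marginal functions and $R$ polynomial in $1/\eps.$ This bound is sharp up to logarithms on products of two spaces of rank one. For positive definite matrices, the transition occurs between orders two and three.
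\end{abstract}

\maketitle

\section{Introduction}

Let $(\hs,d)$ be a Hadamard space and consider the function
\begin{equation}\label{eq:form}
F:=\frac1N\sum_{i=1}^N f_i,
\end{equation}
whose marginal functions $f_i\colon\hs\to\rls$ are convex and $1$-Lipschitz. We are given a point $x_0$ and a number $R\ge1$ such that $F$ has a minimizer $x^*$ with $d(x_0,x^*)\le R.$ The marginal functions are accessible through their resolvents
\[
J^i_\lam x:=\argmin_{y\in\hs}\Big[f_i(y)+\frac1{2\lam}d(x,y)^2\Big],\qquad x\in\hs,\ \lam>0.
\]

A \emph{call} consists of choosing $(i,x,\lam)$ and receiving the point $J_\lam^ix$ together with the value of $f_i$ there. A \emph{method} chooses its calls and its output as functions of the previous answers and of a random seed. For $\eps\in(0,1),$ the \emph{resolvent complexity} $Q_\hs(N,R,\eps)$ is the least number of calls with which some method returns, for every such problem, a point $x$ satisfying
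\[
\mathbb{E}F(x)-\min F\le\eps R.
\]
Computations which do not involve the marginal functions are free of charge.

The stochastic proximal point algorithm (PPA) of M.~Ba\v{c}\'ak \cite{bacak} applies the resolvent of a randomly chosen marginal function to the current point. It shows that $Q_\hs\le\lceil\eps^{-2}\rceil$ in every Hadamard space, whatever the curvature and the radius. It works equally well for an expected risk, that is, for an integral in place of the sum \eqref{eq:form}, and then $\eps^{-2}$ cannot be improved even on the real line. For an empirical risk with few terms in a fixed Euclidean space, however, cutting plane methods need only $O(\log(1/\eps))$ calls. Our question is: \emph{in which curved spaces is an empirical risk exponentially cheaper to minimize than an expected risk?}

We answer it for symmetric spaces in Theorem \ref{thm:main}. The complexity is polylogarithmic in $R/\eps$ if and only if the non-Euclidean factor has rank at most one. Thus hyperbolic spaces of fixed dimension and $2\times2$ positive definite matrices are easy, whereas a product of two hyperbolic planes and $3\times3$ positive definite matrices are not. On the product of two hyperbolic planes we determine the complexity for large $R$: it is $1/\eps$ up to logarithmic factors.

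We now compare this with earlier work. Incremental proximal methods go back to D.~Bertsekas \cite{bertsekas} and were brought to Hadamard spaces in \cite{mm}. N.~Pischke \cite{pischke} has proved weak convergence of the stochastic PPA, and quantitative guarantees appear in \cite{pp}. A Douglas--Rachford method on symmetric Hadamard manifolds was proposed by R.~Bergmann, J.~Persch and G.~Steidl \cite{bps}. These papers analyze particular algorithms. Our model of computation is essentially that of B.~Woodworth and N.~Srebro \cite{ws}, who showed that two marginal functions on a Euclidean space require $\Theta(1/\eps)$ calls when the dimension is allowed to grow with $1/\eps.$ Our lower bound holds already in dimension four.

For subgradients in place of resolvents, the dividing line lies elsewhere. Building on work of L.~Hamilton and A.~Moitra \cite{hm}, C.~Criscitiello and N.~Boumal \cite[Theorem~7]{cb} proved that deterministic first-order methods need $\Omega(R/\log R)$ steps in the hyperbolic plane. Tight bounds in hyperbolic spaces of high dimension were recently obtained in \cite{cris,wu}. The cutting plane method of M.~Rusciano \cite{rusciano} pays the logarithm of the volume of a ball, which is likewise of order $R.$ That negative curvature can also be an advantage was observed by Criscitiello and J.~Kim \cite[Section~5]{ck} for the smaller class of horospherically convex functions. Our upper bounds apply to all convex Lipschitz marginal functions.

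The upper bounds use resolvents to locate an approximate minimizer in a region of polynomial volume, where Rusciano's method can finish the work. For the lower bound we hide two nearly parallel segments in a flat plane which branches along two families of lines. The idea of hiding a minimizer in exponentially many directions comes from \cite{hm,cb}. Taking maxima of shifted functions and revealing an instance one level at a time are familiar from \cite{ny,ws}.

\section{Preliminaries}

We use \cite{mybook,bh} for standard facts about Hadamard spaces. The geodesic from $x$ to $y$ is denoted by $[x,y],$ the closed ball by $B(x,r),$ and the projection onto a closed convex set $A$ by $P_A.$ Products carry the $\ell^2$-metric. Minimizing a convex function on a product over one factor gives a convex function on the other. An \emph{$\eta$-minimizer} of $u$ is a point at which $u\le\inf u+\eta.$ We have $d(x,J^i_\lam x)\le\lam,$ because $f_i$ is $1$-Lipschitz.

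The bound for the stochastic PPA quoted above is standard. Strong convexity and the Lipschitz condition give
\[
d(J^i_\lam x,x^*)^2\le d(x,x^*)^2-2\lam\big[f_i(x)-f_i(x^*)\big]+\lam^2 .
\]
Summing over $m$ random steps with $\lam=R/\sqrt m$ shows that a uniformly chosen iterate among the first $m$ has expected error at most $R/\sqrt m.$

A Hadamard manifold is \emph{pinched} if its sectional curvature lies between two negative constants. We regard a point as pinched. The Gromov product is
\[
(p|q)_y:=\tfrac12\big[d(y,p)+d(y,q)-d(p,q)\big].
\]

\begin{lem}\label{lem:thin}
In a Hadamard manifold of curvature at most $-1,$ the points of $[y,p]$ and $[y,q]$ at distance $t\le(p|q)_y$ from $y$ are at most $e^{t-(p|q)_y}$ apart. Moreover, $d(y,[p,q])\le(p|q)_y+1.$
\end{lem}
\begin{proof}
By comparison, it suffices to prove the first claim in the hyperbolic plane. Put $T:=(p|q)_y,$ $a:=d(y,p)$ and $a':=d(y,q).$ The angle $\omega$ at $y$ satisfies
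\[
\sin^2\frac\omega2=\frac{\sinh(a-T)\sinh(a'-T)}{\sinh a\,\sinh a'}\le e^{-2T},
\]
and the distance in question is at most $2\sinh t\,\sin(\omega/2).$ The second claim follows from the first, applied at the vertex $p.$
\end{proof}

We shall use Rusciano's centerpoint theorem in the following form.

\begin{thm}\label{thm:center}
Let $S$ be a nonempty bounded open subset of a Hadamard manifold of dimension $D.$ There is a point $x,$ called a centerpoint of $S,$ such that for every tangent vector $w$ at $x$ the set $\{y\in S\colon\langle w,\log_xy\rangle\ge0\}$ has volume at least $\vol(S)/(D+1).$
\end{thm}
\begin{proof}
See \cite{rusciano}.
\end{proof}

A centerpoint lies in every closed ball containing $S,$ as one sees by letting $w$ point away from the center. Given a function $u$ on a closed ball $B,$ an \emph{$\eta$-evaluation} at $x\in B$ consists of a number within $\eta$ of $u(x)$ and a vector $w$ such that
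\[
u(y)\ge u(x)+\langle w,\log_xy\rangle-\eta,\qquad y\in B.
\]
The next lemma is the method of \cite{rusciano} with inexact data.

\begin{lem}\label{lem:cut}
Let $u$ be $4$-Lipschitz on a closed ball $B$ in a Hadamard manifold of dimension $D,$ and let $S\subset B$ be open and nonempty. With $C_D\log(2+\eta^{-D}\vol S)$ many $\eta$-evaluations one can find $x\in B$ such that $u(x)\le u(y)+7\eta$ for every point $y$ whose open $\eta$-ball lies in $S.$
\end{lem}
\begin{proof}
Evaluate at a centerpoint $x$ of the remaining part of $S,$ remove all $y'$ with $\langle w,\log_xy'\rangle\ge0,$ and repeat. After the stated number of steps, the remaining volume is less than that of a Euclidean $\eta$-ball. Hence some $y'$ with $d(y,y')<\eta$ has been removed, and at that step $u(x)\le u(y')+\eta\le u(y)+5\eta.$ Return the centerpoint with the least reported value.
\end{proof}

\section{Main complexity theorems}

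A simply connected symmetric space of nonpositive curvature splits as $M\times\rls^k,$ where $M$ is of noncompact type or a point. The rank of $M$ is the largest dimension of a flat in $M.$ Throughout, we write
\[
\ell:=\log(2NR/\eps),
\]
and $c,C$ denote positive constants depending only on the space.

\begin{thm}[Rank dichotomy]\label{thm:main}
Let $\hs=M\times\rls^k$ be as above.
\begin{enumerate}
\item If $M$ has rank at most one, then $Q_\hs(N,R,\eps)\le CN\ell^2.$
\item If $M$ has rank at least two, then $Q_\hs(2,R,\eps)\ge\frac1{64\eps}-1$ whenever $R\ge C\eps^{-5}.$
\item If $\hs$ is a product of two rank one spaces of noncompact type, then $Q_\hs(N,R,\eps)\le CN\ell^2/\eps.$
\end{enumerate}
\end{thm}

In Example \ref{exa:sym} we deduce this from Theorems \ref{thm:upper} and \ref{thm:lower}, neither of which requires symmetry.

\begin{thm}[Upper bounds]\label{thm:upper}
Let $Y,Y_1,Y_2$ be pinched Hadamard manifolds. Then
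\[
Q_Y\le CN\ell,\qquad Q_{Y\times\rls^k}\le CN\ell^2,\qquad Q_{Y_1\times Y_2}\le CN\ell^2/\eps.
\]
\end{thm}

We prepare the proof with a reduction and two lemmas. In all three cases $\hs=Y\times Z,$ where $Y$ is pinched and $Z$ is a Hadamard manifold of bounded curvature, possibly a point. After a rescaling, which affects only the constants, the pinched factors have curvature at most $-1.$ Write $x_0=(y_0,z_0)$ and set
\[
\tau:=\eps R/2,\qquad \lam:=R/\eps.
\]

The Moreau envelope $\tilde f_i(x):=f_i(J^i_\tau x)+d(x,J^i_\tau x)^2/(2\tau)$ is convex, $1$-Lipschitz and differentiable, with gradient $-\tau^{-1}\log_xJ^i_\tau x$; see \cite{af}. It satisfies $f_i-\tau/2\le\tilde f_i\le f_i.$ Its resolvent with parameter $\lam$ at $x$ lies on $[x,J^i_{\lam+\tau}x],$ at the fraction $\lam/(\lam+\tau)$ of the length. One call therefore gives either a value and a gradient of $\tilde f_i,$ or a resolvent of $\tilde f_i.$ Define
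\[
g_i:=\tilde f_i+\frac1{2\lam}d(x_0,\cdot)^2,\qquad G:=\frac1N\sum_{i=1}^Ng_i.
\]
Since $F\le G+\eps R/4$ and $G(x^*)\le F(x^*)+\eps R/2,$ it is enough to find $x$ with
\begin{equation}\label{eq:goal}
G(x)\le G(x^*)+\eps R/4.
\end{equation}

The functions $g_i$ are $4$-Lipschitz on the convex set $\Omega:=B(y_0,2\lam)\times B(z_0,2\lam).$ Furthermore, $\tilde f_i\le f_i(p)+d(\cdot,p)^2/(2\tau)$ for $p:=J^i_\tau x,$ with equality at $x,$ and the Hessian of $d(\cdot,p)^2/2$ is at most $1+Cd(\cdot,p).$ Consequently,
\begin{equation}\label{eq:smooth}
G(\exp_xv)\le G(x)+\langle\nabla G(x),v\rangle+C\eps^{-1}|v|^2,\qquad x\in\Omega,\ |v|\le1.
\end{equation}

First we minimize a single marginal function over a slice.

\begin{lem}\label{lem:slice}
Given $i,$ $z\in Z$ and $\eta\in(0,1],$ one can find an $\eta$-minimizer of $g_i(\cdot,z)$ lying in $B(y_0,\lam)$ with $C(\ell+\log(1/\eta))$ calls.
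\end{lem}
\begin{proof}
The function
\[
h(z'):=\min_{y\in Y}\Big[\tilde f_i(y,z')+\frac1{2\lam}d(y,y_0)^2\Big]
\]
is convex and $1$-Lipschitz. Let $v^*/\lam$ be a subgradient of $h$ at $z,$ so that $|v^*|\le\lam.$ Given $v\in T_zZ,$ let $(y,z')$ be the resolvent of $\tilde f_i$ with parameter $\lam$ at $(y_0,\exp_zv),$ and put $w:=\log_zz'.$ Then $y\in B(y_0,\lam)$ attains the minimum defining $h(z'),$ and
\[
h(z')+\frac1{2\lam}d(z',\exp_zv)^2\le h(z)+\frac1{2\lam}|v|^2.
\]
Since $h(z')\ge h(z)+\langle v^*,w\rangle/\lam$ and $d(z',\exp_zv)\ge|w-v|,$ we obtain
\begin{equation}\label{eq:sep}
|w|^2\le2\langle v-v^*,w\rangle.
\end{equation}

Start with the open ball of radius $2\lam$ about the origin of the Euclidean space $T_zZ.$ Let $v$ be a centerpoint of the remaining set, remove all $v'$ with $\langle v'-v,w\rangle\ge0,$ and repeat. Within $C\log(2\lam/\eta)$ steps some $v'$ with $|v'-v^*|<\eta/4$ is removed. At that step \eqref{eq:sep} gives $|w|^2\le2\langle v'-v^*,w\rangle,$ so $d(z,z')\le\eta/2.$ Stop as soon as the last inequality holds. The functions $\tilde f_i(\cdot,z)$ and $\tilde f_i(\cdot,z')$ then differ by at most $\eta/2,$ and $y$ is the required point.
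\end{proof}

Negative curvature lets us pass from single marginal functions to their average. Put $\varphi(z):=\min_{y\in Y}G(y,z).$ This function is convex, and it is $4$-Lipschitz on $B(z_0,2R).$

\begin{lem}\label{lem:star}
Given $z\in B(z_0,2R)$ and $\eta\in(0,1],$ one can find an $\eta$-minimizer of $G(\cdot,z),$ as well as an $\eta$-evaluation of $\varphi|_{B(z_0,2R)}$ at $z,$ with $CN(\ell+\log(1/\eta))$ calls.
\end{lem}
\begin{proof}
Fix $\eta_0\in(0,1]$ and put $s:=\log(1/\eta_0).$ Lemma \ref{lem:slice} provides $\eta_0$-minimizers $q_i\in B(y_0,\lam)$ of the functions $g_i(\cdot,z).$ Let $\bar y\in B(y_0,\lam)$ be the minimizer of $G(\cdot,z),$ and let $T:=\min_i(y_0|q_i)_{\bar y}.$ Denote by $y'$ the point of $[\bar y,y_0]$ at distance $\max\{T-s,0\}$ from $\bar y.$

By Lemma \ref{lem:thin}, the point $y'$ is within $\eta_0$ of each segment $[\bar y,q_i].$ On this segment $g_i(\cdot,z)\le g_i(\bar y,z)+\eta_0$ by convexity. Averaging over $i$ yields
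\[
G(y',z)\le\varphi(z)+5\eta_0.
\]
Next take an index $i$ at which $T$ is attained. The point of $[\bar y,y_0]$ at distance $T$ from $\bar y$ has distance $(\bar y|q_i)_{y_0}$ from $y_0,$ and is thus within $1$ of $[y_0,q_i].$ Hence $y'$ is within $s+1$ of the known set $\bigcup_i[y_0,q_i].$

Let $S$ be the open $(s+2)$-neighborhood of this set, intersected with the interior of $B(y_0,2\lam).$ It contains the open $\eta_0$-ball about $y'.$ The lower curvature bound gives $\vol S\le CN\lam e^{Cs}.$ Therefore Lemma \ref{lem:cut}, used with exact gradients of $G(\cdot,z),$ finds $y\in B(y_0,2\lam)$ such that $G(y,z)\le\varphi(z)+12\eta_0.$ Altogether we have made $CN(\ell+s)$ calls.

Let $w$ be the $Z$-component of $\nabla G(y,z),$ and let $w^*$ be a subgradient of $\varphi$ at $z.$ For $v\in T_zZ$ with $|v|\le1,$ inequality \eqref{eq:smooth} implies
\[
\varphi(z)+\langle w^*,v\rangle\le G(y,\exp_zv)\le\varphi(z)+12\eta_0+\langle w,v\rangle+C\eps^{-1}|v|^2 .
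\]
Taking $|v|=\sqrt{\eta_0}$ we get $|w-w^*|\le C\eps^{-1}\sqrt{\eta_0}.$ The ball $B(z_0,2R)$ has diameter at most $4R,$ so for $\eta_0:=c(\eps\eta/R)^2$ the point $y$ and the pair $(G(y,z),w)$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $Z$ is a point, Lemma \ref{lem:star} gives \eqref{eq:goal} directly. If $Z=\rls^k,$ apply Lemma \ref{lem:cut} to $\varphi$ on the interior of $B(z_0,2R)$ with $\eta:=\eps/100.$ This takes $C\ell$ evaluations, each costing $CN\ell$ calls, and leads to a point with $G(y,z)\le G(x^*)+8\eta.$

Now let $\hs=Y_1\times Y_2,$ and write $x_0=(o_1,o_2)$ and $x^*=(x_1^*,x_2^*).$ Either factor can play the role of $Y.$ Let $\varphi_j\colon Y_j\to\rls$ be the minimum of $G$ over the other factor. Compute the minimizers $p^i=(p^i_1,p^i_2)$ of the functions $g_i,$ which are resolvents of $\tilde f_i$ at $x_0.$ Put $\delta:=\eps R/8$ and $\eta:=10^{-6}\eps^2.$

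The method maintains a point $a=(a_1,a_2)$ with $a_j\in B(o_j,2R),$ initially $a=x_0.$ One round consists of two steps.
\begin{enumerate}
\item For each $i,$ use Lemma \ref{lem:slice} to find $1$-minimizers $q^i_1$ of $g_i(\cdot,a_2)$ and $q^i_2$ of $g_i(a_1,\cdot).$ Let $V_j:=\{p^i_j,q^i_j\colon 1\le i\le N\}.$
\item For $j=1,2,$ let $S_j$ be the open $4$-neighborhood of $\bigcup_{e\in V_j}[a_j,e],$ intersected with the interior of $B(o_j,2R).$ Replace $a_j$ by the point which Lemma \ref{lem:cut} produces for $\varphi_j$ and $S_j.$
\end{enumerate}
Since $\vol S_j\le CN\lam,$ Lemma \ref{lem:star} shows that a round costs $CN\ell^2$ calls.

Let $r$ be the largest of the numbers $(e|x^*_j)_{a_j},$ where $j=1,2$ and $e\in V_j.$ We claim that
\begin{equation}\label{eq:key}
G(a)-G(x^*)\le12r+13.
\end{equation}
Fix $i$ and let $\gamma=(\gamma_1,\gamma_2)\colon[0,1]\to\Omega$ be the geodesic from $p^i$ to $x^*.$ Along it, $g_i\le g_i(x^*).$ By Lemma \ref{lem:thin} there are $t_1,t_2$ with $d(\gamma_j(t_j),a_j)\le r+1,$ and by symmetry we may assume $t_1\le t_2.$ Then $\gamma_1(t_2)$ lies on $[\gamma_1(t_1),x_1^*],$ so by convexity of the metric it is within $r+1$ of a point $y\in[a_1,x_1^*].$ Hence
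\[
g_i(y,a_2)\le g_i(x^*)+8(r+1).
\]
Moreover, $(q^i_1|y)_{a_1}\le(q^i_1|x_1^*)_{a_1}\le r,$ so $[q_1^i,y]$ passes within $r+1$ of $a_1.$ On this segment $g_i(\cdot,a_2)\le g_i(y,a_2)+1.$ It follows that $g_i(a)\le g_i(x^*)+12r+13,$ and averaging proves \eqref{eq:key}.

Put $\Gamma_j:=\varphi_j(a_j)-G(x^*),$ and let $\Gamma_j'$ be the same quantity after the round. Suppose that all four numbers exceed $\delta.$ Note that $d(a_j,x_j^*)\le3R$ and $\Gamma_j\le G(a)-G(x^*)<36R.$ Consider the point at a fraction $s$ of the way from $a_j$ to $x_j^*.$ It belongs to $B(o_j,2R-sR).$ If $sR\ge\eta$ and the point is within $3$ of $\bigcup_{e\in V_j}[a_j,e],$ then its open $\eta$-ball lies in $S_j,$ and convexity of $\varphi_j$ gives
\[
\Gamma_j'\le(1-s)\Gamma_j+7\eta.
\]
For both $j$ we may take $s=\eta/R.$ For the index $j$ at which $r$ is attained we may take $s=\Gamma_j/(36R).$ Indeed, the point is then at distance at most $\Gamma_j/12\le r+2$ from $a_j$ by \eqref{eq:key}, and Lemma \ref{lem:thin} applies to the initial part of $[a_j,x_j^*]$ of length $r.$

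Since $1/\Gamma_j'\ge1/(\Gamma_j'-7\eta)-14\eta/\delta^2,$ we arrive at
\[
\frac1{\Gamma_1'}+\frac1{\Gamma_2'}\ge\frac1{\Gamma_1}+\frac1{\Gamma_2}+\frac1{36R}-\frac{28\eta}{\delta^2}\ge\frac1{\Gamma_1}+\frac1{\Gamma_2}+\frac1{50R}.
\]
The left-hand side is less than $2/\delta.$ Hence some $\Gamma_j$ is at most $\delta$ within $\lceil800/\eps\rceil$ rounds. Use Lemma \ref{lem:star} to complete every $a_j$ encountered to a point of $\hs$ at which $G\le\varphi_j(a_j)+\eta.$ The best of these points satisfies \eqref{eq:goal}.
\end{proof}

We turn to the lower bound. Let $\nu_1,\nu_2\in\rls^2$ be unit vectors at an angle $\beta\in(0,\pi/2].$ A \emph{wall} $W$ is given by a normal $\nu_W\in\{\nu_1,\nu_2\}$ and a number $c_W.$ A point $z\in\rls^2$ is \emph{behind} $W$ if $\langle z,\nu_W\rangle\le c_W,$ and \emph{on} $W$ if equality holds.

\begin{dfn}\label{def:branch}
A Hadamard space $\hs$ \emph{branches at angle $\beta$ with constant $\kappa_0>0$} if the following holds for every finite list of walls and every integer $K\ge2.$ There are isometric embeddings $\Phi_\sigma\colon\rls^2\to\hs,$ indexed by the assignments $\sigma$ of a letter $\sigma_W\in\{0,\dots,K-1\}$ to each wall in the list, such that whenever $\sigma$ and $\sigma'$ differ exactly at $W,$
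\begin{enumerate}
\item[(B1)] $d(\Phi_\sigma(z),\Phi_{\sigma'}(z))\le\kappa_0K$ for $z$ behind $W,$
\item[(B2)] for $z$ on $W$ and $t\ge0,$ the midpoint of $\Phi_\sigma(z+t\nu_W)$ and $\Phi_{\sigma'}(z+t\nu_W)$ is within $\kappa_0K$ of $\Phi_\sigma(z).$
\end{enumerate}
\end{dfn}

This property passes from a closed convex subset to the ambient space. Rescaling the metric changes only $\kappa_0.$

\begin{thm}[Lower bound]\label{thm:lower}
Assume that $\hs$ branches at angle $\beta$ with constant $\kappa_0,$ and put $b:=\tan(\beta/2).$ Let $m$ be a positive integer with $8mb^2\ge1,$ and let $R\ge10^8\kappa_0m^5.$ Then for every method making at most $m-1$ calls there is a problem \eqref{eq:form} with $N=2$ on which its output $x$ satisfies
\[
\mathbb{E}F(x)-\min F\ge\frac R{64mb}.
\]
\end{thm}
\begin{proof}
Set
\[
K:=8m,\quad\kappa:=\kappa_0K,\quad\Delta:=\frac R{20m},\quad t_k:=10k\Delta,\quad E:=204m^2\kappa,\quad\alpha:=\frac{3E}\Delta .
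\]
The assumption on $R$ ensures that
\begin{equation}\label{eq:small}
\alpha R+3E\le63mE\le\Delta/10.
\end{equation}

\emph{Step 1: two segments and their walls.}
Define $\theta\in(0,\beta]$ by $\tan(\theta/2)=s:=1/(8mb).$ Let $v_1,v_2$ be the two unit vectors at angle $\theta/2$ from the bisector of $\nu_1$ and $\nu_2,$ and put
\[
z_i(t):=(t-R)v_i,\qquad t\in[0,R].
\]
Write $\Delta v_i=a_i\nu_1+a_i'\nu_2,$ where $a_i,a_i'\ge0.$ For $k=1,\dots,m$ we introduce four walls of \emph{level} $k.$ Namely, for $i=1,2$ we take the wall with normal $\nu_1$ through $z_i(t_k)$ and the wall with normal $\nu_2$ through $z_i(t_k)+a_i\nu_1.$

A wall $W$ of level $k$ has $c_W\ge-(R-t_k)\cos\frac{\beta-\theta}2,$ whereas $\langle z_i(t),\nu_W\rangle\le-(R-t)\cos\frac{\beta+\theta}2$ for both $i.$ Since
\[
\frac{\cos\frac{\beta+\theta}2}{\cos\frac{\beta-\theta}2}=\frac{1-sb}{1+sb}\ge1-\frac1{4m}=1-\frac{5\Delta}R,
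\]
the points $z_i(t)$ with $t\le t_k-5\Delta$ are behind all walls of level $k.$

Let $\Phi_\sigma$ be the corresponding embeddings, and let $\sigma^k$ be $\sigma$ with the letters of level greater than $k$ replaced by $0.$ Fix $i$ for the moment and write $\gamma_k(t):=\Phi_{\sigma^k}(z_i(t))$ and $\gamma:=\gamma_m.$ By (B1),
\begin{equation}\label{eq:close}
d(\gamma_k(t),\gamma_{k+1}(t))\le4\kappa,\qquad t\le t_k+5\Delta,\quad 0\le k<m.
\end{equation}
The convex function $\rho:=d(\gamma_0(0),\cdot)$ does not depend on $\sigma.$ For all $k$ and $t$ it satisfies $|\rho(\gamma_k(t))-t|\le4m\kappa\le E.$

\emph{Step 2: a convex tube which is determined locally.}
The functions
\[
h_k(x):=\min_{0\le t\le R}\big[d(x,\gamma_k(t))-\alpha(R-t)\big]
\]
are convex and continuous. A minimizing $t$ is at most the parameter of the projection of $x$ onto $\gamma_k,$ and therefore at most $d(x,\gamma_k(0))\le\rho(x)+\Delta.$ By \eqref{eq:close},
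\begin{equation}\label{eq:hk}
|h_k-h_{k+1}|\le4\kappa\quad\text{on }\{\rho\le t_k+4\Delta\}.
\end{equation}
Consider the convex functions
\[
u_k:=h_k+\frac{5\kappa}\Delta\sum_{j=0}^{k-1}(\rho-t_j-3\Delta),\qquad k=0,\dots,m.
\]
By \eqref{eq:hk} we have $u_{k+1}<u_k$ on the inner boundary of the shell $\{t_k+2\Delta\le\rho\le t_k+4\Delta\},$ and $u_{k+1}>u_k$ on its outer boundary. For $0\le k<m,$ define $u:=\max\{u_k,u_{k+1}\}$ on this shell. Define $u:=u_0$ inside the first shell, $u:=u_k$ between shells $k-1$ and $k,$ and $u:=u_m$ outside the last shell.

Near each point, $u$ agrees with a continuous convex function, so $u$ is continuous and convex. On $\{\rho\le2R\}$ we have $|u-h_m|\le4m\kappa+10m\kappa R/\Delta=E.$ Thus the closed convex set $A:=\{\rho\le2R\}\cap\{u\le E\}$ satisfies
\begin{equation}\label{eq:tube}
\{h_m\le0\}\subset A\subset\{h_m\le2E\}.
\end{equation}
By construction, the truncation $A^k:=A\cap\{\rho\le t_k+2\Delta\}$ depends only on $\sigma^k.$

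Doing this for $i=1,2,$ we obtain sets $A_1,A_2.$ Let $f_i:=d(\cdot,A_i).$ Both functions vanish at $x^*:=\Phi_\sigma(0).$ The starting point $x_0:=\Phi_{\sigma^0}(z_1(\Delta))$ does not depend on $\sigma,$ and $d(x_0,x^*)\le4m\kappa+R-\Delta\le R.$

\emph{Step 3: a call reveals only one level.}
Let the letters be independent and uniformly distributed. We claim that if a point $x$ depends only on $\sigma^{k-1},$ where $1\le k\le m,$ then for each of the two sets
\begin{equation}\label{eq:progress}
\mathbb{P}\big(P_Ax\notin A^k\big)\le2/K.
\end{equation}

Suppose that $p:=P_Ax\notin A^k.$ By \eqref{eq:tube} there is $t$ with $d(p,\gamma(t))\le\alpha(R-t)+2E,$ and \eqref{eq:small} forces $t\ge t_k+\Delta.$ The ball $B(\gamma(t_k),\alpha(R-t_k))$ lies in $A^k,$ and so does not contain $x.$ Therefore
\[
d(x,\gamma(t_k))-\alpha(R-t_k)\ge d(x,p)\ge d(x,\gamma(t))-\alpha(R-t)-2E.
\]
By convexity of $d(x,\gamma(\cdot))$ this implies
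\[
d(x,\gamma(t_k+\Delta))-d(x,\gamma(t_k))\le-\alpha\Delta+2E=-E<-2\kappa.
\]
We can go from $z_i(t_k)$ to $z_i(t_k+\Delta)$ by the two moves $a_i\nu_1$ and $a_i'\nu_2.$ One of them must decrease $d(x,\Phi_\sigma(\cdot))$ by more than $\kappa.$

Each move has the form $z\mapsto z+a\nu_W,$ where $a\ge0$ and $z$ is on a wall $W$ of level $k.$ Fix all letters except $\sigma_W,$ which also fixes $x.$ Assume that two choices $\sigma,\sigma'$ both produce a decrease by more than $\kappa,$ and label them so that $d(x,\Phi_\sigma(z))\ge d(x,\Phi_{\sigma'}(z)).$ Then the midpoint of $\Phi_\sigma(z+a\nu_W)$ and $\Phi_{\sigma'}(z+a\nu_W)$ has distance less than $d(x,\Phi_\sigma(z))-\kappa$ from $x.$ This contradicts (B2). Each move thus produces such a decrease with probability at most $1/K,$ which proves \eqref{eq:progress}.

\emph{Step 4: the error of the output.}
The resolvent $J^i_\lam x$ is the point of $[x,P_{A_i}x]$ at distance $\min\{\lam,d(x,A_i)\}$ from $x.$ Hence the answer to a call is determined by $P_{A_i}x.$

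Fix the seed of the method, which we may assume makes exactly $m-1$ calls. Consider a fictitious run in which the $k$-th call is answered using $A_i^k$ in place of $A_i.$ Let $x^1,\dots,x^{m-1}$ be the points called in this run and let $x^m$ be the output. Then $x^k$ depends only on $\sigma^{k-1}.$ By \eqref{eq:progress}, with probability at least $1-4m/K=1/2$ we have $P_{A_i}x^k\in A_i^k$ for all $i$ and $k.$ On this event the projections onto $A_i$ and $A_i^k$ agree, so the fictitious run coincides with the true one.

On the same event, \eqref{eq:small} and \eqref{eq:tube} show that $P_{A_i}x^m$ is within $\Delta/10$ of a point $\Phi_\sigma(z_i(t))$ with $t\le t_m+3\Delta\le2R/3.$ Using $s^2\le1/8$ and $s\ge1/(8m),$ we conclude that
\[
2F(x^m)\ge d(P_{A_1}x^m,P_{A_2}x^m)\ge\frac{2R}3\sin\frac\theta2-\frac\Delta5\ge\frac{sR}2.
\]
The average of the error over $\sigma$ and the seed is therefore at least $sR/8=R/(64mb).$ Some fixed $\sigma$ gives the required problem.
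\end{proof}

The projection $P_{A_i}x$ also determines $f_i(x)$ and a subgradient of $f_i$ at $x.$ The lower bound therefore remains valid if each call returns these as well.

\section{Applications}

We now verify the branching property in two model spaces and then complete the proof of Theorem \ref{thm:main}. Both verifications reduce to the following estimates in the upper half-plane model of the hyperbolic plane $\mathbb{H}^2.$

Let $K\ge2.$ If $|\xi|\le K,$ then $d(\im,\xi+\im)\le K.$ If $1\le|\xi|\le K$ and $0<y\le1,$ then the midpoint of $\im y$ and $\xi+\im y$ is $\xi/2+\im\sqrt{\xi^2/4+y^2}.$ Its height lies between $1/2$ and $K.$ A horizontal path followed by a vertical one shows that its distance from $\im$ is at most $K/2+\log K\le K.$

\begin{exa}[Two hyperbolic planes]\label{exa:prod}
Let $\hs=\mathbb{H}^2\times\mathbb{H}^2,$ with distances in the two factors multiplied by $r_1,r_2>0.$ Let $\nu_1,\nu_2$ be the standard basis of $\rls^2,$ and define
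\[
\Phi_\sigma(z):=\Big(\sum_{W\colon\nu_W=\nu_l}\sigma_We^{-c_W/r_l}+\im\,e^{-\langle z,\nu_l\rangle/r_l}\Big)_{l=1,2}.
\]
These are isometric embeddings. Changing the letter of a wall $W$ with normal $\nu_l$ by $j$ affects only the $l$-th factor. After a translation and a dilation of that factor, the $l$-th components of $\Phi_\sigma(z+t\nu_l)$ and $\Phi_{\sigma'}(z+t\nu_l)$ become
\[
\im e^{-t/r_l}\qquad\text{and}\qquad je^{(\langle z,\nu_l\rangle-c_W)/r_l}+\im e^{-t/r_l}.
\]
The estimates above now give (B1) and (B2). So $\hs$ branches at angle $\pi/2$ with constant $\max\{r_1,r_2\}.$
\end{exa}

\begin{exa}[Positive definite matrices]\label{exa:pd}
Let $\pd_n$ be the space of real positive definite $n\times n$ matrices with the metric $d(X,X')=\|\log(X^{-1/2}X'X^{-1/2})\|_F.$ The maps $X\mapsto gXg^\top,$ for invertible $g,$ are isometries. The map $gg^\top\mapsto g\cdot\im,$ for $g\in SL_2(\rls),$ identifies the determinant one part of $\pd_2$ with $\mathbb{H}^2$ scaled by $\sqrt2.$ Thus $\pd_2$ is the product of a line and a pinched plane, and $Q_{\pd_2}\le CN\ell^2.$

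We claim that for $n\ge3$ the determinant one part of $\pd_n$ branches at angle $\pi/n$ with constant $\sqrt n.$ The plane we use is the classical Coxeter plane of the symmetric group. Let $e_1,\dots,e_n$ be the vertices of a regular polygon inscribed in the unit circle. Since $\sum_ae_a=0$ and $\sum_a\langle z,e_a\rangle^2=n|z|^2/2,$ the map
\[
\Lambda(z):=\diag\Big(\exp\big(\sqrt{2/n}\,\langle z,e_a\rangle\big)\Big)_{a=1}^n
\]
is an isometric embedding of $\rls^2$ into the matrices of determinant one.

Let $\nu_1,\nu_2$ be unit normals, at angle $\pi/n,$ to two adjacent symmetry axes of the polygon. Let $I_l$ be the set of pairs $(a,a')$ such that $\langle e_{a'},\nu_l\rangle>0$ and $e_a$ is the mirror image of $e_{a'}$ in $\nu_l^\perp.$ For such a pair put $\mu_{aa'}:=\sqrt{2/n}\,\langle e_{a'},\nu_l\rangle.$ With $E_{aa'}$ denoting the matrix units, define for a wall with normal $\nu_l$
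\[
N_W:=\sum_{(a,a')\in I_l}e^{-\mu_{aa'}c_W}E_{aa'},
\]
and set
\[
U_\sigma:=I+\sum_W\sigma_WN_W,\qquad\Phi_\sigma(z):=U_\sigma\Lambda(z)U_\sigma^\top.
\]

No vertex lies strictly between adjacent axes, so $\langle e_a,\nu_1\rangle$ and $\langle e_a,\nu_2\rangle$ never have opposite signs. Hence no index occurs both as a first and as a second entry in $I_1\cup I_2,$ and all products $N_WN_{W'}$ vanish. It follows that $\det U_\sigma=1.$ It also follows that $U_\sigma^{-1}U_{\sigma'}=I+jN_W$ when $\sigma'$ is obtained by changing $\sigma_W$ by $j.$

Apply the isometry given by $g=\Lambda(-z/2)U_\sigma^{-1}.$ It takes $\Phi_\sigma(z+t\nu_l)$ and $\Phi_{\sigma'}(z+t\nu_l)$ to block diagonal matrices, with one $2\times2$ block for each pair in $I_l$ and all other diagonal entries equal to $1.$ As points of $\mathbb{H}^2,$ the blocks belonging to $(a,a')$ are
\[
\im e^{-\mu_{aa'}t}\qquad\text{and}\qquad je^{\mu_{aa'}(\langle z,\nu_l\rangle-c_W)}+\im e^{-\mu_{aa'}t}.
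\]
Block diagonal matrices form a convex subset isometric to the product of the blocks. There are at most $n/2$ blocks, each contributing at most $\sqrt2K$ to the distances in (B1) and (B2). This proves the claim.

The small angle gives a bound which grows with the order of the matrices:
\begin{equation}\label{eq:pd}
Q_{\pd_n}(2,R,\eps)\ge\min\Big\{\frac n{128\,\eps},\frac1{2000\,\eps^2}\Big\}-1,\qquad n\ge3,\quad R\ge\eps^{-12}.
\end{equation}
Indeed, let $m$ be the largest integer strictly below the minimum, and assume $m\ge1.$ Put $n':=\min\{n,\lfloor4\sqrt m\rfloor\},$ and note that $\pd_{n'}$ is a convex subset of $\pd_n.$ The number $b=\tan(\pi/(2n'))$ lies between $\pi/(2n')$ and $2/n'.$ Hence $8mb^2\ge1,$ and also $10^8\sqrt{n'}\,m^5\le R.$ Theorem \ref{thm:lower} gives an error of at least $Rn'/(128m)>\eps R.$
\end{exa}

\begin{exa}[Symmetric spaces]\label{exa:sym}
We prove Theorem \ref{thm:main}. Rank one spaces of noncompact type are pinched, so (1) and (3) follow from Theorem \ref{thm:upper}.

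Let $M$ have rank at least two, and let $\mathfrak g$ be the Lie algebra of its isometry group. If $M$ is reducible, then $\mathfrak g$ contains $\mathfrak{sl}_2(\rls)\oplus\mathfrak{sl}_2(\rls).$ Otherwise $\mathfrak g$ is simple of real rank at least two, and so contains $\mathfrak{sl}_3(\rls)$ or $\mathfrak{sp}_4(\rls)$ by \cite[Proposition I.1.6.2]{margulis}. The latter again contains $\mathfrak{sl}_2(\rls)\oplus\mathfrak{sl}_2(\rls).$

By the Karpelevich--Mostow theorem \cite{mostow}, every connected semisimple group of isometries of $M$ has a totally geodesic orbit. Up to scaling of the factors, $M$ therefore contains a convex copy of $\mathbb{H}^2\times\mathbb{H}^2$ or of the determinant one part of $\pd_3.$ By Examples \ref{exa:prod} and \ref{exa:pd}, the space $\hs$ branches at angle $\pi/2$ or $\pi/3.$ Theorem \ref{thm:lower}, with $m$ the largest integer strictly below $1/(64\eps),$ now gives (2). The proof of Theorem \ref{thm:main} is complete.
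\end{exa}

For the spaces of higher rank not covered by Theorem \ref{thm:main}(3), such as $\pd_3,$ our results place the complexity for large $R$ between the orders $1/\eps$ and $1/\eps^2.$ We have not determined the exact exponent there.

\end{document}
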